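\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tot}{sum}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Consortia in the EU Grant Games:\\ Strong Price of Anarchy One in a Single Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the grant games of Kutten, Lavi and Trehan, researchers with verifiable values form connected consortia and compete for a prize that the winners split equally. Their multi-round MAGNET protocol has strong price of anarchy 2, and they ask whether a better protocol exists. We give a single-round protocol in which, on every network, a strong equilibrium exists and every strong equilibrium selects the optimal consortium. As in MAGNET, the agency may enlarge the best self-formed consortium but may not break it up. Unlike in MAGNET, an enlargement may lower the average value, by a factor less than 2 and only out of equilibrium. We show that the factor 2 is necessary for deterministic protocols of this kind, and that the corresponding factor is $4/3$ in expectation for randomized protocols with risk-neutral researchers. We also prove the conjectured bound of 3 for the protocol without appeals, and show that MAGNET can fail to have a strong equilibrium.
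\end{abstract}

\section{Introduction}

A group that shares a fixed prize has a reason to stay small. It admits the members it needs in order to win, however good the people left outside may be. Whoever pays the prize wants something else, namely the best group. A research agency faces this conflict when it funds one of several competing consortia, and similar conflicts arise when agents in a distributed system team up for a task.

Kutten, Lavi and Trehan~\cite{KLT} model the situation as follows. Researchers are the nodes of a collaboration network, and each has a value that she can prove to the agency. A consortium is eligible if it is connected and its total value reaches a threshold. The agency would like to fund the eligible consortium of highest average value. A protocol is judged by its \emph{strong price of anarchy} (SPOA), the worst ratio between the optimal average and the average of an equilibrium winner, where equilibria must withstand deviations by coalitions. The main theorem of~\cite{KLT} is that the MAGNET protocol has SPOA 2 on arbitrary networks. In that protocol the best consortium formed by mutual consent wins, and outsiders may then appeal, round after round, to be added to it. An appeal succeeds if it raises the average. Whether some other protocol does better was left open.

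An agency that could assemble any team from the applicants would simply pick the best one. The point of the model is that it cannot. We therefore keep the restriction under which MAGNET works: the best self-formed consortium is funded, and the agency can only add applicants to it. We call such protocols \emph{appeal protocols}.

Our main result is an appeal protocol with SPOA exactly 1 (Theorem~\ref{thm:main}). On every instance it has a strong equilibrium, and all its strong equilibria fund the optimal consortium. It takes one round, uses no fines or side payments, and the agency runs it in polynomial time. The idea is to change what an appeal has to show. Appellants exhibit a \emph{rival}: a better consortium that overlaps the winning one. The agency then merges the two. The researchers in the overlap, who could have blocked the rival under MAGNET, now find themselves in a group larger than the rival, and prefer to form the rival in the first place.

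A merger may lower the average value, and the agency must be committed to carry it out. Mergers never occur in equilibrium, but it is natural to ask how much of this risk is needed. Say that a protocol has \emph{dilution} at most $\lambda$ if additions never lower the winner's average by more than a factor $\lambda$. MAGNET has dilution 1, and our protocol has dilution at most 2. For each $\lambda\in[1,2]$ we give a deterministic protocol of dilution at most $\lambda$ and SPOA at most $2/\lambda$. This is the best possible among deterministic appeal protocols that have an equilibrium at least when the optimum is contained in every eligible set. The bound of~\cite{KLT} is thus one end of an exact trade-off. If the agency may randomize, researchers are risk neutral and dilution is measured in expectation, the bound improves to $2-2\sqrt{1-1/\lambda}$ for $\lambda\in[1,4/3]$, and no appeal protocol can guarantee a better equilibrium. These upper bounds hold for all strong equilibria. We prove that equilibria always exist when $\lambda\ge(1+\sqrt5)/2$ in the deterministic case and when $\lambda=4/3$ in the randomized case. We make no such claim for smaller $\lambda$.

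Existence is a real issue. We give a ten-node line on which MAGNET has no strong equilibrium, contrary to Lemma~4 of~\cite{KLT}. We also prove the conjecture of~\cite{KLT} that consensual composition without appeals has SPOA exactly 3.

\section{Related Literature}

The closest work is~\cite{KLT}, whose statements we cite by their numbers in the arXiv version. The model, the consensual composition game and the idea of appeals all come from there. We know of no later improvement of the bound 2. Our analysis reuses the two deviations behind their Lemma~3, in which the optimal consortium forms or its excluded members appeal. Our lower bounds develop the line example of their Figure~2. That example concerns MAGNET, while our bounds concern all appeal protocols.

Strong equilibrium is due to Aumann~\cite{Aumann}, and the strong price of anarchy to Andelman, Feldman and Mansour~\cite{AFM}. The rule that a group forms when all its members announce it appears in Hart and Kurz~\cite{HK}. Farrell and Scotchmer~\cite{FS} study the inefficiency that equal sharing causes in partnerships. Here the sharing rule is fixed, and the question is how a third party should choose among the groups.

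Asking that all equilibria be optimal is the problem of full implementation; see Maskin~\cite{Maskin} for Nash equilibrium and Dutta and Sen~\cite{DS} for strong equilibrium. In our setting, preferences over winning sets do not depend on the values, so a protocol has to rely on evidence. Implementation with evidence is studied by Ben-Porath and Lipman~\cite{BL}, Kartik and Tercieux~\cite{KT}, and Banerjee, Chen and Sun~\cite{BCS}. The general principle of rewarding an agent who refutes a claim, through an outcome that never occurs in equilibrium, belongs to this literature. Those three papers treat individual deviations, and their designer is not bound to fund a group that the agents have formed. The mechanisms of~\cite{BL,BCS} also use transfers. Our agency can reward or punish only by enlarging the winning group.

\section{The Model and Two Earlier Protocols}
\label{sec:model}

An instance consists of a collaboration network (CN) on $n$ numbered researchers, a threshold $T$, and values $0\le v_i<T$. For a set $X$, write $\tot(X)=\sum_{i\in X}v_i$ and $\avg(X)=\tot(X)/|X|$. The set is \emph{eligible} if it induces a connected subgraph and $\tot(X)\ge T$. We assume that some set is eligible. Every eligible set has at least two members, and the union of two intersecting eligible sets is eligible.

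Eligible sets are ranked by a strict order $\succ$: higher average is better, ties go to the smaller set, and remaining ties are broken lexicographically. Throughout, $S$ denotes the best eligible set (called SOW in~\cite{KLT}) and $k=|S|$.

The outcome of a protocol is an eligible set $Z$ or the empty set. Each member of $Z$ has utility $M/|Z|$, where $M>0$ is the prize, and all others have utility 0. A profile of pure strategies is a \emph{strong equilibrium} if no nonempty coalition can change its strategies so that each of its members strictly gains. Its \emph{ratio} is $\avg(S)/\avg(Z)$, or $\infty$ if $Z=\emptyset$. The SPOA of a protocol is the supremum of this ratio over all instances and all their strong equilibria.

\medskip\noindent
{\bf The CCC game.} In consensual consortium composition~\cite{KLT}, each applicant submits evidence of her value and a \emph{proposal}, which is a set of researchers. An eligible set is \emph{formed} if all its members propose it. Distinct formed sets are disjoint. The best formed set, denoted $W_1$, wins. We say that \emph{$X$ forms} when the members of $X$ all change their proposals to $X$. The following is immediate.

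\begin{observation}\label{obs}
After an eligible set $X$ forms, every other formed set is disjoint from $X$ and was already formed before.
\end{observation}

In~\cite{KLT} the SPOA of this game is shown to be at least 3 and conjectured to equal 3. The standard device of walking around a spanning tree settles the conjecture.

\begin{theorem}\label{thm:ccc}
On arbitrary networks, the SPOA of the CCC game is exactly 3.
\end{theorem}

\begin{proof}
Let $a=\avg(S)<T$ and $m=\lceil 2T/a\rceil$. We first find an eligible set $X$ with $|X|\le m$. If $k\le m$, take $X=S$. Otherwise, walk around a spanning tree of $S$, using each edge twice. This gives a cyclic sequence of $2(k-1)>m$ positions. Charge the value of each member of $S$ to one position at which she occurs. The windows of $m$ consecutive positions have mean charge $mka/(2(k-1))>T$. The researchers in a window of maximum charge are the required $X$.

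Let $Z$ be the outcome of a strong equilibrium. It is nonempty, since otherwise $S$ would form. Suppose $\avg(Z)<T/m$. Then $|Z|>m\ge|X|$ and $\avg(X)\ge T/m>\avg(Z)$. By Observation~\ref{obs}, $X$ wins if it forms, and all its members gain. Hence $\avg(Z)\ge T/m$, and the ratio is at most $am/T<2+a/T<3$.

For completeness we verify the lower bound. Take a star whose center has value 0, with $t$ leaves of value $T-\epsilon$ and one of value $\epsilon$. Let the center, the small leaf and one large leaf form a consortium. Every eligible set contains the center and has size at least 3. So the center joins no deviation, and no other set can be formed without her. This is a strong equilibrium, and its ratio tends to 3 as $t\to\infty$ and $\epsilon\to0$.
\end{proof}

\noindent
{\bf MAGNET and other appeal protocols.} MAGNET~\cite{KLT} begins with the CCC game. In each later round, groups of outsiders may appeal. A group is added if all its members list it, and its union with the current winner is connected and has a higher average than that winner. The game stops when nobody is added.

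More generally, an \emph{appeal protocol} may use any messages and any number of rounds, subject to two conditions.
\begin{enumerate}
\item[(A1)] It opens with a simultaneous move in which each researcher may apply, with evidence of her value and any proposal. If no set is formed, the outcome is empty. Otherwise it is an eligible set containing $W_1$.
\item[(A2)] A researcher $h$ may abstain from the whole protocol. She then does not win, and is treated as absent. Formally, the strategies of each other researcher can be mapped onto her strategies in the instance with $h$ deleted, so as to preserve the outcome of every profile in which $h$ abstains.
\end{enumerate}
The protocol has \emph{dilution at most $\lambda$} if $\avg(Z)\ge\avg(W_1)/\lambda$ at every profile at which some set is formed. Both CCC and MAGNET are appeal protocols of dilution 1. Protocols are deterministic unless we say otherwise.

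\begin{theorem}\label{thm:none}
There is a line of ten researchers on which no deterministic appeal protocol of dilution 1 has a strong equilibrium. In particular, neither CCC nor MAGNET has one.
\end{theorem}

\begin{proof}
Let $T=10$, and give researchers $1,\dots,10$ along the line the values
\[
9,\ 0,\ 0,\ 0,\ 9,\ 0,\ 0,\ 5,\ 0,\ 5 .
\]
The eligible sets are the intervals that contain $X_1=\{1,\dots,5\}$, $X_2=\{5,\dots,8\}$ or $X_3=\{8,9,10\}$. These three have averages $18/5>7/2>10/3$, and every other eligible set has average at most $19/6$. So whenever $W_1=X_j$, the outcome is $X_j$. Consider any profile, with outcome $Z$.

If $5\notin Z$, then $Z\cap X_1=\emptyset$. The set $X_1=S$ forms and wins, and its members gain.

If $1,5\in Z$, then $|Z|\ge5$. The set $X_2$ meets every eligible set, so it wins if it forms, and its four members gain.

If $5\in Z$ and $1\notin Z$, then $X_2\subseteq Z$ and $|Z|\ge4$. Let $W_1$ be the best formed set of this profile, and let $X_3$ form. Any other set $Y$ that is then formed was formed before, and avoids $X_3$, so it contains $X_1$. Since $1\notin W_1$, the sets $W_1$ and $Y$ are distinct, hence disjoint. Thus $5\notin W_1$, which gives $X_3\succeq W_1\succ Y$. So $X_3$ wins, and its three members gain.
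\end{proof}

The existence argument in~\cite[Lemma~4]{KLT} passes to ever smaller consortia. It misses the first case above, in which a larger consortium disjoint from the winner takes over. The bound of 2 on those equilibria of MAGNET that do exist is not affected.

\section{Main Result: The Rival CCC Game for Arbitrary Collaboration Networks}

In the \emph{Rival CCC game} the researchers move once, simultaneously. Each either abstains or applies. An applicant submits evidence of her value, makes a proposal, and \emph{names} one set as a rival. Either list may be empty.

A \emph{candidate} is an eligible set that consists of applicants and is named by at least one applicant. An eligible set $B$ \emph{contests} an eligible set $W$ if
\[
B\succ W,\qquad B\cap W\ne\emptyset,\qquad\text{and every member of $B\setminus W$ names $B$.}
\]
The agency computes the outcome in three steps.
\begin{enumerate}
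\item \emph{Composition.} If no set is formed, the outcome is empty. Otherwise set $W:=W_1$.
\item \emph{Extension.} Scan the candidates from worst to best. Whenever the scanned candidate contests $W$ and contains $W$, replace $W$ by it.
\item \emph{Merger.} If there are candidates and the best one, $B$, contests $W$, the outcome is $W\cup B$. Otherwise it is $W$.
\end{enumerate}
This is an appeal protocol; for (A2), replace every list that contains the abstainer by the empty list. As in MAGNET, newcomers are admitted only in groups whose members submit the same list. The agency examines at most $2n$ submitted sets, so it works in polynomial time and never has to search for $S$.

\subsection{Analysis of SPOA for arbitrary CN}
\label{sec:analysis}

We first work out the effect of three deviations. From now on, $W$ denotes the set held at the end of step~2. Note that $W\supseteq W_1$ and $W\succeq W_1$, and that all members of $W$ are applicants.

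\begin{lemma}\label{lem:moves}
The following hold at every profile.
\begin{enumerate}
\item If $S$ is formed, then the outcome is $S$.
\item Suppose the best candidate $B$ contests $W$. Then $W\cup B\supsetneq B$. If $B$ forms, and nobody changes the rival she names, the outcome becomes $B$.
\item Suppose $W\cap S\neq\emptyset$ and $S\not\subseteq W$. Let the members of $S\setminus W$ name $S$ and keep their proposals, with abstainers among them applying with the empty proposal. Then $S$ is the best candidate. Moreover, either the outcome becomes $S$, or step~2 ends with the same $W$ and $S$ contests it.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $W_1=S$, and no set contests $S$.

2. The candidate $B$ was scanned last. It was not adopted, since $B\succ W$. So the current set at that time was already $W$. As $B$ contests $W$, it follows that $W\not\subseteq B$. Now let $B$ form. Since $B\succ W\succeq W_1$, Observation~\ref{obs} shows that $B$ becomes the best formed set. The members of $B$ were already applicants, so the candidates are unchanged. None is better than $B$, so none contests it.

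3. The formed sets are unchanged. All members of $S$ now apply and at least one names $S$, so $S$ is the best candidate. Compare the runs of step~2 before and after the change. A set that contests and contains the current set is automatically a candidate. We may therefore regard both runs as scanning all eligible sets, with $S$ last.

Suppose both runs hold the same set when they reach some $X\ne S$. If the old run adopts $X$, then $X\subseteq W$. No member of $X$ has changed her message, so the new run adopts $X$ too. If the old run does not adopt $X$, neither does the new one, because nobody has switched to naming $X$. By induction the runs agree until they reach $S$. The old run does not adopt $S$, so both hold $W$ at that point. In the new run $S$ contests $W$. If $W\subseteq S$, then $S$ is adopted and is the outcome. Otherwise step~2 ends with $W$.
\end{proof}

Let $\sigma^*$ be the profile in which every member of $S$ proposes $S$ and names $S$, and all others abstain. Its outcome is $S$.

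\begin{lemma}\label{lem:exists}
The profile $\sigma^*$ is a strong equilibrium of the Rival CCC game.
\end{lemma}

\begin{proof}
Suppose a coalition $C$ has a profitable deviation, with outcome $Z$. Then $C\subseteq Z$. By Lemma~\ref{lem:moves}(1), $C$ contains a member $i$ of $S$. Since $i$ gains, $S\not\subseteq Z$. The members of $S\setminus Z$ are outside $C$, so they still apply and name $S$. The members of $S\cap Z$ apply as well. Hence $S$ is the best candidate.

A merger would put all of $S$ into $Z$, so none takes place, and $Z=W$. But then $S\succ W$, $i\in S\cap W$, and all members of $S\setminus W$ name $S$. So $S$ contests $W$ and a merger does take place, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
On every instance, the Rival CCC game has a strong equilibrium, and every strong equilibrium has outcome $S$. Hence its SPOA is 1. Its dilution is at most 2.
\end{theorem}

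\begin{proof}
Existence is Lemma~\ref{lem:exists}. Consider a profile with outcome $Z\ne S$. We find a profitable deviation in each of three cases.
\begin{itemize}
\item If $Z\cap S=\emptyset$ or $Z\supsetneq S$, let $S$ form. By Lemma~\ref{lem:moves}(1), all its members gain.
\item If $Z=W\cup B$ results from a merger, let $B$ form. By Lemma~\ref{lem:moves}(2), the outcome shrinks to $B$, so all members of $B$ gain.
\item Otherwise $Z=W$ meets $S$ and does not contain it. Let the members of $S\setminus W$, whose utility is 0, name $S$. By Lemma~\ref{lem:moves}(3), the outcome becomes $S$ or $W\cup S$, so they all gain.
\end{itemize}
For the dilution, recall that $\avg(W)\ge\avg(W_1)$. In a merger $\avg(B)\ge\avg(W)$, and so
\[
\avg(W\cup B)\ \ge\ \frac{\max\{|W|,|B|\}}{|W|+|B|-1}\,\avg(W)\ >\ \frac{\avg(W)}2 .\qedhere
\]
\end{proof}

\subsection{Dependency on the dilution}

We now ask what the agency can achieve with less dilution. We keep steps 1 and 2 and soften the merger. Call $(W,B)$ a \emph{contest} if, at some profile, step~2 ends with $W$ and the best candidate $B$ contests $W$. For a contest, write $w=|W|$, $b=|B|$ and $u=|W\cup B|$. By Lemma~\ref{lem:moves}(2), and since the two sets intersect,
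\begin{equation}\label{eq:sizes}
b+1\le u\le w+b-1 .
\end{equation}

A \emph{settlement rule} replaces the outcome $W\cup B$ of a contest by a connected, possibly random, set $Z$ with $W\subseteq Z\subseteq W\cup B$. It may depend only on $W$, $B$, and the values and edges inside their union. The rule \emph{deters} at $(W,B)$ if it gives every member of $B$ an expected utility below $M/b$. This holds, for example, if its output always has more than $b$ members. The rule is \emph{admissible} if, at every contest, it deters or outputs $W$ with certainty. The proof of Lemma~\ref{lem:moves} does not use the outcome of a contest, so that lemma holds for every rule.

\begin{lemma}\label{lem:rule}
Consider the game with an admissible settlement rule, where researchers maximize expected utility.
\begin{enumerate}
\item The outcome of a strong equilibrium is a nonrandom eligible set $Z$ with $|Z|\le k$. If $Z\ne S$, then $(Z,S)$ is a contest at which the rule outputs $Z\cup S$ with probability 0.
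\item If the rule deters at every contest, then $\sigma^*$ is a strong equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Some set is formed, since otherwise $S$ would form. If step~3 reached a contest $(W,B)$ at which the rule deters, then $B$ would gain by forming, by Lemma~\ref{lem:moves}(2). So $Z=W$ with certainty. We have $Z\cap S\ne\emptyset$ and $|Z|\le k$, since otherwise $S$ would gain by forming. If $Z\ne S$, it follows that $S\not\subseteq Z$. By Lemma~\ref{lem:moves}(3), the members of $S\setminus Z$ can then bring about either the outcome $S$ or the contest $(Z,S)$. Their utility is 0. So it must be the contest, and the rule must give $Z\cup S$ probability 0.

2. Suppose a coalition $C$ profitably deviates from $\sigma^*$. By Lemma~\ref{lem:moves}(1), some $i\in S$ belongs to $C$, and she gets more than $M/k$. Members of $C$ have positive utility, so all members of $S$ still apply. They cannot all get more than $M/k$, so one of them is outside $C$ and names $S$. Thus $S$ is the best candidate. It does not contest $W$, because the rule would then give $i$ less than $M/k$. So the outcome is $W$, whence $C\subseteq W$ and $W\ne S$. But then $i\in S\cap W$ and all members of $S\setminus W$ name $S$. So $S$ contests $W$, a contradiction.
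\end{proof}

\noindent
{\bf Deterministic protocols.} For $1\le\lambda\le2$, define the rule $D_\lambda$ as follows.
\begin{itemize}
\item If $\avg(W\cup B)\ge\avg(W)/\lambda$, output $W\cup B$.
\item Otherwise, if $w\le b$ and $b+1\le\lambda w$, grow $W$ to size $b+1$ by repeatedly adding the lowest-numbered adjacent member of $B$, and output the result.
\item Otherwise, output $W$.
\end{itemize}
The second case is well defined by~(\ref{eq:sizes}), since $W\cup B$ is connected. Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:det}
Let $1\le\lambda\le2$. The game with rule $D_\lambda$ has dilution at most $\lambda$, and each of its strong equilibria has ratio at most
\[
\max\Bigl\{1,\ \frac{2-1/k}{\lambda}\Bigr\}\le\frac2\lambda .
\]
If $\lambda\ge\varphi$, then $\sigma^*$ is a strong equilibrium on every instance.
\end{theorem}

\begin{proof}
In the second case the output has average at least $w\avg(W)/(b+1)\ge\avg(W)/\lambda$. In the other cases the dilution bound is immediate. The first two cases output more than $b$ researchers, so the rule is admissible.

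Let $Z\ne S$ be the outcome of a strong equilibrium. By Lemma~\ref{lem:rule}(1), $|Z\cup S|\le2k-1$, and the first case does not apply to $(Z,S)$. Therefore
\[
\frac{\avg(Z)}{\lambda}>\avg(Z\cup S)\ge\frac{k\avg(S)}{2k-1},
\]
which is the claimed bound.

Now let $\lambda\ge\varphi$, so that $1+1/\lambda\le\lambda$. By Lemma~\ref{lem:rule}(2), it suffices to show that every output has more than $b$ members. This is clear if $w>b$, or if $w\le b$ and $b+1\le\lambda w$. In the remaining case, $w\le b$ and $b+1>\lambda w$, we have
\[
\frac ub\le1+\frac{w-1}{b}\le1+\frac{w}{b+1}<1+\frac1\lambda\le\lambda .
\]
Hence $\avg(W\cup B)\ge b\avg(B)/u\ge\avg(W)/\lambda$, and the output is $W\cup B$.
\end{proof}

A lower bound has to exclude protocols that avoid bad equilibria by having none. Call a protocol \emph{nondegenerate} if it has a strong equilibrium on every instance in which $S$ is contained in all eligible sets. CCC, MAGNET and all the games above are nondegenerate. Indeed, on such an instance no member of $S$ can gain once $S$ is formed, and the others cannot change the outcome.

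\begin{theorem}\label{thm:detlower}
Let $1\le\lambda<2$. Every nondegenerate deterministic appeal protocol of dilution at most $\lambda$ has SPOA at least $2/\lambda$, even on trees.
\end{theorem}

\begin{proof}
The plan is to take an equilibrium of a simple instance, and then hide a valuable researcher where she cannot disturb it. Fix $1<s<2/\lambda$, an integer $m\ge3$ with $s\lambda<2-1/m$, and $0<\epsilon<\min\{(s-1)T,\,T/2\}$.

Let $L$ be a path of $m$ nodes. One end, $c$, has value $T-\epsilon$, the other end has value $2\epsilon$, and the inner nodes have value 0. Attach to $c$ another $2m$ paths, called legs, each consisting of $2m$ new nodes of value 0. The eligible sets are the connected supersets of $L$, and each has sum $T+\epsilon$. So $S=L$, and the protocol has a strong equilibrium $\sigma$. Let $Z$ be its outcome and $z=|Z|$. If $Z=\emptyset$ or $z\ge2m$, the ratio is at least 2 and we are done. Otherwise $m\le z<2m$, and $Z$ misses some leg entirely.

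Attach a new leaf $h$, of value $(s-1)T<T$, to the node of that leg at distance $z-2$ from $c$. The path $P$ from $c$ to $h$ has $z$ nodes and sum $sT-\epsilon\ge T$, and $P\cap Z=\{c\}$. Every eligible set of the new instance still contains $c$. Use (A2) to lift $\sigma$ to a profile $\tilde\sigma$ of the new instance in which $h$ abstains. Its outcome is $Z$, and its best formed set satisfies $L\subseteq W_1\subseteq Z$.

We claim that $\tilde\sigma$ is a strong equilibrium. By (A2), a profitable deviation by a coalition without $h$ would give a profitable deviation from $\sigma$. So consider a profitable deviation by a coalition that contains $h$, with outcome $Z'$. Then $Z'$ contains $h$ and $c$, hence $P$, and so $|Z'|\ge z$. No member of $Z$ gains, so none is in the coalition. Therefore $W_1$ is still formed. It is the only formed set, as all eligible sets contain $c$. By (A1), $Z'\supseteq W_1\cup P$, and so
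\[
|Z'|\ge|W_1|+z-1\ge(2-1/m)\,|W_1| .
\]
Also $\tot(Z')\le sT+\epsilon<s\cdot\tot(W_1)$. Together these give
\[
\avg(Z')<\frac{s}{2-1/m}\avg(W_1)<\frac{\avg(W_1)}{\lambda},
\]
which violates the dilution bound. This proves the claim.

The ratio of $\tilde\sigma$ is at least $\avg(P)/\avg(Z)=(sT-\epsilon)/(T+\epsilon)$. Let $\epsilon\to0$ and $s\to2/\lambda$.
\end{proof}

In particular, no deterministic appeal protocol has the equilibrium properties of Theorem~\ref{thm:main} with a dilution bound below 2.

\medskip\noindent
{\bf Randomized protocols.} Now let the agency toss coins after the proposals are submitted. Researchers use pure strategies and maximize expected utility. In the definitions of the ratio and of the dilution, $\avg(Z)$ is replaced by $\E[\avg(Z)]$. For $1\le\lambda\le4/3$, put
\[
\rho=\rho(\lambda)=2-2\sqrt{1-1/\lambda},\qquad\text{so that}\qquad(1-\rho/2)^2=1-1/\lambda .
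\]
Thus $\rho(1)=2$ and $\rho(4/3)=1$. The rule $Q_\lambda$ outputs $W$ if $\avg(B)<\rho\avg(W)$. Otherwise it holds a lottery, and outputs $W\cup B$ with probability $p$ and $W$ with probability $1-p$, where
\[
p=\begin{cases}1&\text{if }u\le\rho b,\\[2pt]
\min\Bigl\{1,\ \dfrac{(1-\rho/2)^2\,u}{u-\rho b}\Bigr\}&\text{if }u>\rho b.\end{cases}
\]

\begin{theorem}\label{thm:rand}
Let $1\le\lambda\le4/3$. The game with rule $Q_\lambda$ has dilution at most $\lambda$ in expectation, and each of its strong equilibria has ratio at most $\rho(\lambda)$. For $\lambda=4/3$, a strong equilibrium exists on every instance, and every strong equilibrium has outcome $S$.
\end{theorem}

\begin{proof}
When a lottery is held, $\avg(W\cup B)\ge(\rho b/u)\avg(W)$. Hence
\[
\frac{\E[\avg(Z)]}{\avg(W)}\ge1-p\,\frac{u-\rho b}{u}\ge1-(1-\rho/2)^2=\frac1\lambda ,
\]
which gives the dilution bound. Note also that $p>0$ whenever $w\le b$. Indeed, $u<2b$ by~(\ref{eq:sizes}), so either $u\le\rho b$ or $\rho<2$.

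Next we show that every lottery deters. This is clear if $w>b$ or $p=1$. So assume $w\le b$ and $p<1$. Nobody has expected utility above $M\bigl((1-p)/w+p/u\bigr)$, and this is less than $M/b$ exactly when
\begin{equation}\label{eq:deter}
p>\frac{u(b-w)}{b(u-w)} .
\end{equation}
If $w=b$, this holds because $p>0$. If $w<b$, put $y=w/b$ and $x=u/b$. Then $y<1\le\rho<x<1+y$, and therefore
\[
(1-y)\,\frac{x-\rho}{x-y}=(1-y)\Bigl(1-\frac{\rho-y}{x-y}\Bigr)<(1-y)(1+y-\rho)\le(1-\rho/2)^2 .
\]
The last step is the inequality of arithmetic and geometric means. Multiplying by $x/(x-\rho)$ gives~(\ref{eq:deter}).

So the rule is admissible. Let $Z\ne S$ be the outcome of a strong equilibrium. By Lemma~\ref{lem:rule}(1), $|Z|\le k$ and the merger of $Z$ with $S$ has probability 0. Hence no lottery is held at $(Z,S)$, that is, $\avg(S)<\rho\avg(Z)$. For $\lambda=4/3$ we have $\rho=1$, so no such $Z$ exists. In this case a lottery is held at every contest, and Lemma~\ref{lem:rule}(2) gives existence.
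\end{proof}

For the matching bound, take integers $2\le\ell<r$ and reals $0<\epsilon\le\eta<T$. The instance $I(\ell,r,\epsilon,\eta)$ is a line of $\ell+r-1$ nodes. Let $L$ be its first $\ell$ nodes and $R$ its last $r$ nodes. The node common to $L$ and $R$ has value $T-\epsilon$, the first node has value $\epsilon$, the last has value $\eta$, and the others have value 0. The eligible sets are the intervals that contain $L$ or $R$. Any two of them meet, so at most one set is formed at any profile.

\begin{lemma}\label{lem:line}
Consider a possibly randomized appeal protocol on $I(\ell,r,\epsilon,\eta)$. Suppose that $\E[1/|Z|]>1/r$ at every profile at which $L$ is formed. Then every strong equilibrium has ratio at least $\frac{\ell}{r}\cdot\frac{T-\epsilon+\eta}{T}$.
\end{lemma}

\begin{proof}
By forming $L$, each of its members gets more than $M/r$. If no set is formed, or if $W_1\supseteq R$, then nobody gets more than $M/r$. So in a strong equilibrium $L\subseteq W_1\subseteq Z$. An interval that contains $L$ either has sum $T$ and at least $\ell$ nodes, or is the whole line, with sum below $2T$ and at least $2\ell$ nodes. Thus $\avg(Z)\le T/\ell$, while $\avg(S)\ge\avg(R)=(T-\epsilon+\eta)/r$.
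\end{proof}

\begin{theorem}\label{thm:randlower}
Let $1\le\lambda<4/3$ and $1<s<\rho(\lambda)$. There is a line on which no randomized appeal protocol of dilution at most $\lambda$ in expectation has a strong equilibrium of ratio at most $s$.
\end{theorem}

\begin{proof}
Choose $y$ with $s/2<y<\rho/2$. Use $I(\ell,r,\epsilon,T-\epsilon)$ with $r$ large, $\ell=\lfloor yr\rfloor$ and $\epsilon$ small. It has $n=\ell+r-1$ nodes. Consider a profile at which $L$ is formed. Let $q$ be the probability that $Z$ is the whole line, and let $Y=\E[\ell/|Z|]$. Then $Y\le1-q+q\ell/n$, that is, $q/n\le(1-Y)/(r-1)$. The whole line has sum below $2T$, and every other possible outcome has sum $T$. Hence
\[
\frac1\lambda\le\frac{\E[\avg(Z)]}{T/\ell}\le Y+\frac{q\ell}{n}\le1-(1-Y)\Bigl(1-\frac{\ell}{r-1}\Bigr).
\]
If $Y\le\ell/r$, this gives
\[
\Bigl(1-\frac\ell r\Bigr)\Bigl(1-\frac{\ell}{r-1}\Bigr)\le1-\frac1\lambda=(1-\rho/2)^2 .
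\]
This fails for large $r$, because the left side tends to $(1-y)^2>(1-\rho/2)^2$. So $Y>\ell/r$, and Lemma~\ref{lem:line} applies. Its bound is $2(\ell/r)(1-\epsilon/T)$, which exceeds $s$ for large $r$ and small $\epsilon$.
\end{proof}

\subsection{Additional Issues}

\subsubsection{Strong price of stability}

The agency might be content if \emph{some} strong equilibrium is optimal. By Theorem~\ref{thm:det}, dilution $\varphi$ suffices for this. No smaller dilution does for deterministic protocols, by the next theorem, since $(1+\lambda)/\lambda^2>1$ for $\lambda<\varphi$.

\begin{theorem}\label{thm:spos}
Let $1\le\lambda<\varphi$ and $1<s<(1+\lambda)/\lambda^2$. There is a line on which no deterministic appeal protocol of dilution at most $\lambda$ has a strong equilibrium of ratio at most $s$.
\end{theorem}

\begin{proof}
Choose $0<\theta<1/\lambda$ with $(1+\theta)/\lambda>s$. Use $I(\ell,r,\epsilon,\theta T)$ with $r=\lfloor\lambda\ell\rfloor+1$. As $\ell\to\infty$, the average of the whole line divided by $\avg(L)$ tends to $(1+\theta)/(1+\lambda)<1/\lambda$. So for large $\ell$, the outcome cannot be the whole line when $L$ is formed. It then has sum $T$, and the dilution bound gives $|Z|\le\lambda\ell<r$. Lemma~\ref{lem:line} applies, and its bound tends to $(1+\theta)/\lambda>s$ as $\ell\to\infty$ and $\epsilon\to0$.
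\end{proof}

\subsubsection{Other sharing rules and objectives}

The equilibrium arguments of Section~\ref{sec:analysis} use only two properties of utilities. Winners have positive utility while losers have zero, and a member of $Z$ strictly prefers $Z$ to every proper superset of $Z$. About $\succ$, they use only that it is a strict total order on eligible sets which the agency can evaluate on sets of applicants. Under these assumptions alone, the Rival CCC game has a strong equilibrium and all its strong equilibria select the top-ranked set. (The dilution bound is specific to averages.) This covers shares proportional to fixed positive weights. It also covers versions of two extensions raised in~\cite{KLT}: a prize $M(t)>0$ that depends on the size $t$ of the consortium, provided $M(t)/t$ is strictly decreasing, and a verifiable measure of quality that depends on who works with whom.

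\section{Conclusions and Future Work}

The factor 2 of MAGNET can be removed entirely, in one round, without giving the agency the power to break up a winning consortium. What the agency needs is a commitment to accept some appeals that lower the average. Among appeal protocols, the least dilution at which strong equilibria always exist and are all optimal is 2 in the deterministic case, and $4/3$ in expectation in the randomized case. The least dilution at which a deterministic protocol always has some optimal strong equilibrium is the golden ratio.

Several questions remain. What is the least dilution at which a deterministic appeal protocol can guarantee a strong equilibrium of any quality? Dilution 1 is not enough (Theorem~\ref{thm:none}) and $\varphi$ is (Theorem~\ref{thm:det}). Also, as in~\cite{KLT}, the equilibrium notion presumes that researchers know the instance and can find any profitable deviation. It would be interesting to know what rivals can achieve when each researcher sees only her part of the network.

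\end{document}
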